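\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bK}{\mathbf{K}}

\title{A One-Recursion Convergence Proof for\\ Federated Doubly Stochastic Kernel Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated doubly stochastic kernel learning (FDSKL) trains a kernel model when the features of each sample are split among several owners. Gu, Dang, Li and Huang showed that, with a constant learning rate, it reaches mean squared error $\epsilon$ at any given point in $\mathcal{O}(\epsilon^{-1}\log(1/\epsilon))$ iterations. The iterates can leave the reproducing kernel Hilbert space, so the known proof builds an auxiliary sequence inside that space, bounds two coupled errors, and solves a nonlinear recursion. We give a proof that needs none of these steps. We add a diagonal matrix to the kernel matrix, and in the resulting norm the actual iterates obey a single linear recursion. We recover the published constants whenever the derivative of the loss is $3$-Lipschitz. For other losses, one constant must carry a smoothness factor that the published statement omits, and we show by an example that such a correction is necessary.
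\end{abstract}

\section{Introduction}

Records about one person are often held by several organizations. A hospital may have a patient's test results, for example, while an insurer has the claims. Such data are called vertically partitioned, and their owners may wish to train a joint model without pooling them. For kernel models, \citet{gu2020} proposed FDSKL, a federated version of the doubly stochastic gradient (DSG) method of \citet{dai2014}. Their main theorem says that FDSKL with a constant learning rate converges at the rate $\mathcal{O}(1/t)$, up to a logarithmic factor.

The difficulty in proving this is that a random feature need not belong to the reproducing kernel Hilbert space (RKHS) $\cH$. The distance in $\cH$ from the iterate $f_t$ to the optimum $f_*$ may therefore be infinite. \citet{dai2014} introduced an auxiliary sequence $h_t\in\cH$, bounded $f_t-h_t$ by a martingale argument, and fed that bound into a recursion for $e_t=\E\|h_t-f_*\|_\cH^2$. With a constant learning rate the recursion has the form
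\begin{equation}\label{eq:old}
e_{t+1}\le\beta_1e_t+\beta_2+\beta_3\sqrt{e_t}.
\end{equation}
\citet{gu2020} solve it by finding its fixed point and linearizing there, following \citet{recht2011}. The same decomposition is used for other variants of DSG, for instance by \citet{li2016} and \citet{wu2021}. \citet{lin2018} avoid $h_t$, but their spectral analysis bounds an $L^2$ error and relies on the linear update given by the square loss. Every earlier proof that we know for general convex smooth losses passes through $h_t$.

In this paper we change the norm instead of changing the sequence. In the new norm, the usual one-step calculation for stochastic gradient descent applies directly to $f_t-f_*$.

\medskip
\noindent\textbf{Contributions.}
\begin{enumerate}
\item We prove the convergence theorem of FDSKL from one linear recursion, with no auxiliary sequence, no martingale sum and no fixed-point analysis. Appendix A contains the whole proof.
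\item The same proof gives a better bound. For small $\lambda$, the limiting error at learning rate $\gamma$ is $\mathcal{O}(\gamma\cL/\lambda^2)$, whereas \eqref{eq:old} gives $\mathcal{O}(\gamma\cL^2/\lambda^3)$. Here $\lambda$ is the regularization parameter and $\cL$ is the smoothness constant of the loss.
\item The published constants do not involve $\cL$. We show that they cannot be valid for all $\cL$. This example, in Appendix B, is not used in the convergence proof.
\end{enumerate}

\section{Federated Kernel Learning on Vertically Partitioned Data}

This section fixes the problem and recalls the iteration that FDSKL performs.

\subsection{Problem Statement}

Let $\{(x_i,y_i)\}_{i=1}^N$ be a training set with $x_i\in\R^d$, and let $K$ be a positive definite kernel with RKHS $\cH$. Let $L(u,y)$ be convex and differentiable in $u$, with derivative $L'(u,y)$. For $\lambda>0$, the problem is
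\begin{equation}\label{eq:problem}
\min_{f\in\cH}\ \frac1N\sum_{i=1}^N L(f(x_i),y_i)+\frac\lambda2\|f\|_\cH^2 .
\end{equation}
The $d$ coordinates are divided into groups $\mathcal{G}_1,\dots,\mathcal{G}_q$, and worker $\ell$ sees only the group $\mathcal{G}_\ell$.

\subsection{Brief Review of DSG and FDSKL}

At iteration $t$, DSG draws a uniform index $i_t\in\{1,\dots,N\}$ and a random feature $\varphi_t$, independently of each other and of the past, with
\begin{equation}\label{eq:unbiased}
\E[\varphi_t(x)\varphi_t(x')]=K(x,x').
\end{equation}
Starting from $f_1=0$, it sets
\begin{equation}\label{eq:update}
f_{t+1}=(1-\gamma\lambda)f_t-\gamma\zeta_t,\qquad
\zeta_t=L'(f_t(x_{i_t}),y_{i_t})\,\varphi_t(x_{i_t})\,\varphi_t .
\end{equation}

FDSKL uses the Fourier features $\varphi_t(x)=\sqrt2\cos(\omega_t^Tx+b_t)$ of \citet{rahimi2007}. Here $\omega_t$ follows the spectral distribution of $K$ and $b_t$ is uniform on $[0,2\pi]$. In particular $K(x,x)=1$. To evaluate a feature, each worker adds a uniform phase $b^\ell$ to its share of $\omega_t^Tx$. The shares are summed, and all phases but one are removed:
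\[
\sum_{\ell=1}^q\big((\omega_t)_{\mathcal{G}_\ell}^Tx_{\mathcal{G}_\ell}+b^\ell\big)-\sum_{\ell\ne\ell'}b^\ell=\omega_t^Tx+b^{\ell'} .
\]
The remaining phase serves as $b_t$. The workers jointly store the coefficients of $f_t=\sum_{s<t}\alpha_s\varphi_s$. Each iteration multiplies the old coefficients by $1-\gamma\lambda$ and appends $\alpha_t=-\gamma L'(f_t(x_{i_t}),y_{i_t})\varphi_t(x_{i_t})$. Thus FDSKL performs exactly \eqref{eq:update}. As in the original analysis, the seeded draws of different iterations are treated as independent.

\subsection{Principle of the Proof}

The value of $f_t$ at a test point depends only on how the iterates evolve at that point and at the training points. Let $\bK$ be the kernel matrix of these $N+1$ points. We measure a vector $v$ of function values by $v^T(\bK+D)^{-1}v$, where $D$ is positive and diagonal. The RKHS norm corresponds to $D=0$. Adding $D$ bounds the size of every random feature, at the price of some strong monotonicity in the mean update. If $D$ has the entry $2\lambda N/\cL$ at each training point, that price is at most $\lambda/2$, and the regularizer supplies $\lambda$.

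The ingredients are classical. The norm is that of a sum of two kernels \citep{aronszajn1950}. Regularized inverses of the kernel are a standard tool for studying approximation by a fixed set of random features \citep{bach2017,rudi2017}. We use smoothness through the elementary one-dimensional case of co-coercivity \citep{baillon1977}, and we expand the squared distance as in \citet{nemirovski2009}. What we have not seen before is the use of this norm as a Lyapunov function for \eqref{eq:update}.

\section{Theoretical Analysis}

We first state the convergence results and then discuss the role of $\cL$. The proofs are in the appendices.

\subsection{Convergence Analysis}

The following conditions are all among those assumed by \citet{gu2020}.

\begin{assumption}\label{ass}
There are positive constants $M,\cL,\kappa,\phi$ such that:
\begin{enumerate}
\item Problem \eqref{eq:problem} has a minimizer $f_*$.
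\item $|L'(u,y)|\le M$, and $L'(u,y)$ is $\cL$-Lipschitz in $u$.
\item $K(x,x')\le\kappa$ and $|\varphi_t(x)\varphi_t(x')|\le\phi$ for all $x,x'$.
\end{enumerate}
\end{assumption}

Write
\[
e_1=\|f_*\|_\cH^2,\qquad
\sigma^2=M^2(\sqrt\kappa+\sqrt\phi)^2\Big(1+\frac{\kappa\cL}{2\lambda}\Big).
\]
This $e_1$ agrees with the one in \eqref{eq:old}, since $h_1=0$. Our basic estimate holds for any features that satisfy \eqref{eq:unbiased}.

\begin{theorem}[Error bound]\label{thm:bound}
Under Assumption \ref{ass}, let $0<\gamma\le1/\lambda$. For every $x$ and every $t\ge1$, the iteration \eqref{eq:update} satisfies
\[
\E|f_t(x)-f_*(x)|^2\le2\kappa\Big[(1-\gamma\lambda)^te_1+\frac{\gamma\sigma^2}{\lambda}\Big].
\]
\end{theorem}

Substituting the parameters of FDSKL gives the main theorem.

\begin{theorem}[Convergence of FDSKL]\label{thm:main}
Under Assumption \ref{ass}, fix any $\tau\ge\cL/3$ and put
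\[
G_1=\frac{2\kappa M^2}{\lambda},\qquad
G_2=\tau\,\frac{\kappa^{1/2}M(\sqrt\kappa+\sqrt\phi)}{2\lambda^{3/2}},\qquad
B=\Big[\sqrt{G_2^2+G_1}+G_2\Big]^2 .
\]
Let $\epsilon>0$ and $\vartheta\in(0,1]$, and run FDSKL with $\gamma=\frac{\epsilon\vartheta}{8\kappa B}<\frac1\lambda$. Then $\E|f_t(x)-f_*(x)|^2\le\epsilon$ for every $x$ and every positive integer
\[
t\ge\frac{8\kappa B\log(8\kappa e_1/\epsilon)}{\vartheta\epsilon\lambda}.
\]
\end{theorem}

\begin{remark}
The theorem printed in Section 3.1 of \citet{gu2020} is the case $\tau=1$, with a further upper bound on $\gamma$ that we do not need. We therefore obtain it as printed whenever $\cL\le3$, which includes their logistic and smooth hinge losses. In their proof, the coefficient $\beta_3$ of \eqref{eq:old} contains the factor $\cL$, which is dropped when $G_2$ is defined. Keeping that factor gives the case $\tau=\cL$, which Theorem \ref{thm:main} covers for every $\cL$.
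\end{remark}

\subsection{Dependence on the Smoothness Constant}

The next result shows that $\tau=1$ is not possible for all losses. It also shows that the term $\gamma\cL$ in Theorem \ref{thm:bound} is attained, up to a constant factor.

\begin{proposition}\label{prop:lower}
There are absolute constants $R,p>0$ with the following property. For every sufficiently large $N$, there is an instance with a Gaussian kernel, $\lambda=\kappa=1$, $\phi=2$, $M=3$ and $\cL=N$ on which FDSKL with $\gamma=R/N^2$ satisfies
\[
\liminf_{t\to\infty}\E|f_t(0)-f_*(0)|^2\ge\frac{p^2}{N}=\frac{p^2}{R}\,\gamma\cL .
\]
\end{proposition}

These instances meet all the assumptions of \citet{gu2020}, and with $\tau=1$ the number $B$ is an absolute constant. Take $\epsilon=C\gamma$ and $\vartheta=8B/C$, where $C$ is an absolute constant large enough for all the printed conditions to hold. The printed statement would then bound the limiting error by $CR/N^2$, which contradicts Proposition \ref{prop:lower} for large $N$.

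\section{Conclusion}

Once a suitable diagonal is added to the kernel matrix, FDSKL can be analyzed like ordinary stochastic gradient descent on a strongly convex problem. One linear recursion gives its convergence theorem, with a better dependence on $\lambda$ and with constants that do not involve $N$. We have treated convergence only, and have not examined the privacy of the protocol.

\section*{Appendix A: Proofs of Theorems \ref{thm:bound} and \ref{thm:main}}

Fix the test point and call it $x_0$. We identify a function with the vector of its values at $x_0,x_1,\dots,x_N$; these points need not be distinct. Let $\bK=(K(x_i,x_j))_{i,j=0}^N$, and define on $\R^{N+1}$
\[
D=\operatorname{diag}\Big(\kappa,\frac{2\lambda N}{\cL},\dots,\frac{2\lambda N}{\cL}\Big),\qquad
\langle u,v\rangle=u^T(\bK+D)^{-1}v,\qquad \|v\|^2=\langle v,v\rangle .
\]
This norm satisfies
\begin{equation}\label{eq:norm}
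\|v\|^2\le v^TD^{-1}v,\qquad \|f_*\|^2\le\|f_*\|_\cH^2,\qquad v_0^2\le2\kappa\|v\|^2 .
\end{equation}
All three follow from $\|v\|^2=\max_w\,(2w^Tv-w^T\bK w-w^TDw)$. For the first, drop $w^T\bK w$. For the second, drop $w^TDw$; what remains is $2\langle f_*,k\rangle_\cH-\|k\|_\cH^2\le\|f_*\|_\cH^2$, where $k=\sum_iw_iK(x_i,\cdot)$. For the third, take $w=(v_0/(2\kappa),0,\dots,0)$.

Let $\E_t$ denote expectation conditional on the draws before iteration $t$.

\begin{lemma}\label{lem:step}
If $0<\gamma\le1/\lambda$, then $\E_t\|f_{t+1}-f_*\|^2\le(1-\gamma\lambda)\|f_t-f_*\|^2+\gamma^2\sigma^2$.
\end{lemma}

\begin{proof}
Put $v=f_t-f_*$ and $g=\zeta_t+\lambda f_*$, so that $f_{t+1}-f_*=(1-\gamma\lambda)v-\gamma g$. The optimality condition for \eqref{eq:problem} is
\begin{equation}\label{eq:opt}
\lambda f_*=-\frac1N\sum_{i=1}^NL'(f_*(x_i),y_i)\,K(x_i,\cdot).
\end{equation}

\emph{The mean of $g$.} By \eqref{eq:unbiased} and \eqref{eq:opt}, $\E_tg=\bK\delta$, where $\delta_0=0$ and
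\[
N\delta_i=L'(f_t(x_i),y_i)-L'(f_*(x_i),y_i)\qquad(1\le i\le N).
\]
Since $L'$ is nondecreasing and $\cL$-Lipschitz, $N\delta_i^2\le\cL v_i\delta_i$. With \eqref{eq:norm}, this gives $\|D\delta\|^2\le\delta^TD\delta\le2\lambda\,v^T\delta$. Writing $\bK=(\bK+D)-D$, we obtain
\[
\langle v,\E_tg\rangle=v^T\delta-\langle v,D\delta\rangle
\ge\frac{\|D\delta\|^2}{2\lambda}-\|v\|\,\|D\delta\|\ge-\frac\lambda2\|v\|^2 .
\]

\emph{The size of $g$.} For each $i$ we have $\E_t\zeta_t(x_i)^2\le M^2\phi\,\E\varphi_t(x_i)^2\le M^2\phi\kappa$, and $|\lambda f_*(x_i)|\le M\kappa$ by \eqref{eq:opt}. Hence $\E_tg_i^2\le\kappa M^2(\sqrt\kappa+\sqrt\phi)^2$. Since $\operatorname{tr}D^{-1}=1/\kappa+\cL/(2\lambda)$, \eqref{eq:norm} gives $\E_t\|g\|^2\le\E_t[g^TD^{-1}g]\le\sigma^2$.

Expanding the square now yields
\[
\E_t\|f_{t+1}-f_*\|^2\le\big[(1-\gamma\lambda)^2+\gamma\lambda(1-\gamma\lambda)\big]\|v\|^2+\gamma^2\sigma^2
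=(1-\gamma\lambda)\|v\|^2+\gamma^2\sigma^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bound}]
We claim that $\E\|f_t-f_*\|^2\le(1-\gamma\lambda)^te_1+\gamma\sigma^2/\lambda$. This holds for $t=1$, because $\|f_*\|^2\le e_1$ by \eqref{eq:norm} and $\lambda^2e_1\le\kappa M^2\le\sigma^2$ by \eqref{eq:opt}. Lemma \ref{lem:step} carries it from $t$ to $t+1$. The last inequality of \eqref{eq:norm} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For the features of FDSKL, the smallest admissible values of $\kappa$ and $\phi$ are $1$ and $2$. Theorem \ref{thm:bound} with these values, and $(1+\sqrt2)^2<6$, gives
\[
\E|f_t(x)-f_*(x)|^2\le2e_1\exp(-\gamma\lambda t)+6\gamma\Big(\frac{2M^2}{\lambda}+\frac{\cL M^2}{\lambda^2}\Big).
\]
The condition on $t$ says that $\gamma\lambda t\ge\log(8\kappa e_1/\epsilon)$, so the first term is at most $\epsilon/4$. Since $\kappa\ge1$, $\phi\ge2$ and $3\tau\ge\cL$,
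\[
B\ge G_1+2G_2\sqrt{G_1}\ge\frac{2M^2}{\lambda}+\frac{(2+\sqrt2)\tau M^2}{\lambda^2}\ge\frac{2M^2}{\lambda}+\frac{\cL M^2}{\lambda^2}.
\]
The second term is therefore at most $6\gamma B\le3\epsilon/4$.
\end{proof}

\section*{Appendix B: Proof of Proposition \ref{prop:lower}}

\emph{The instance.} Let $N\ge8$ and $\lambda=1$, and let $K(x,x')=\exp(-\|x-x'\|_2^2/2)$ on $\R^N$. Let $x_i$ be $\sqrt{\log N}$ times the $i$-th standard basis vector. Then $K(0,x_i)=N^{-1/2}$, and $K(x_i,x_j)=1/N$ for $i\ne j$. Take $L'(u,y)=-\psi(u)$, where $\psi(u)=2$ for $u\le0$, $\psi(u)=1$ for $u\ge1/N$, and $\psi$ is affine in between. The loss is convex, $|L'|<3$, and both $L$ and $L'$ are $N$-Lipschitz.

The function $f_*=\frac1N\sum_jK(x_j,\cdot)$ has $1/N\le f_*(x_i)\le2/N$. Thus $\psi(f_*(x_i))=1$, so $f_*$ satisfies \eqref{eq:opt} and is the minimizer. Also $f_*(0)=N^{-1/2}$.

\emph{Fluctuations at a training point.} Fix $i\in\{1,\dots,N\}$ and $0<\gamma<1$, and put $Z_s=-\zeta_s(x_i)$. Then $|Z_s|\le4$ and $0\le\E_sZ_s\le4/N$. Moreover $\E_sZ_s^2\ge1/2$, because $\psi\ge1$ and
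\[
\varphi_s(x)\varphi_s(x')=\cos(\omega_s^T(x-x'))+\cos(\omega_s^T(x+x')+2b_s)
\]
has mean square at least $1/2$ over $b_s$. The martingale differences $\xi_s=Z_s-\E_sZ_s$ therefore satisfy $|\xi_s|\le5$ and $\E_s\xi_s^2\ge1/4$. By \eqref{eq:update},
\[
f_t(x_i)\le\frac4N+m,\qquad m=\sum_{s<t}w_s\xi_s,\qquad w_s=\gamma(1-\gamma)^{t-1-s}.
\]
For large $t$ we have $\gamma/4\le\sum_sw_s^2\le\gamma$, and so $\gamma/16\le\E m^2\le25\gamma$. The Azuma--Hoeffding inequality \citep{azuma1967} gives $\Pr(|m|\ge r)\le2\exp(-r^2/(50\gamma))$, and integrating gives $\E m^4\le10^4\gamma^2$.

Put $c=1/25600$. Since $\E m=0$, H\"older's inequality yields
\[
\E\max(-m,0)=\frac{\E|m|}{2}\ge\frac{(\E m^2)^{3/2}}{2(\E m^4)^{1/2}}\ge2c\sqrt\gamma .
\]
By Cauchy--Schwarz, the left side is at most $c\sqrt\gamma+5\sqrt\gamma\,\Pr(m\le-c\sqrt\gamma)^{1/2}$. Hence $\Pr(m\le-c\sqrt\gamma)\ge p$, where $p=c^2/25$.

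\emph{Bias at the test point.} Let $R=16/c^2$ and $\gamma=R/N^2$, with $N$ so large that $\gamma<1$. Then $c\sqrt\gamma=4/N$. For every $i$ and all large $t$ we get $\Pr(f_t(x_i)\le0)\ge p$, and so $\E\psi(f_t(x_i))\ge1+p$. Taking expectations in \eqref{eq:update} at the origin gives
\[
\E f_{t+1}(0)\ge(1-\gamma)\,\E f_t(0)+\gamma(1+p)N^{-1/2}.
\]
Therefore $\liminf_t\E f_t(0)\ge f_*(0)+pN^{-1/2}$, and Jensen's inequality completes the proof. \qed

\end{document}
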